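\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\bgls}{\hat\beta_i^{GLS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}

\title{Feasible GLS in Large Panels with Factor Structures:\\ A Short Proof of the Limit Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Avarucci and Zaffaroni (2019). In a panel of $N$ regressions of length $T$, whose regressors and errors share latent factors, feasible GLS is consistent when $T/N\to0$ and asymptotically normal when $T^3/N^2\to0$. We treat the estimator as an instrumental variable estimator. One quadratic-form inequality shows that its instrument is consistent, and no rate is needed. Deleting one innovation series at a time then shows that the dependence between instrument and error adds only $O_p(T/N)$ to the estimation error, which explains both rate conditions. The inverse of the sample covariance matrix is never expanded, and its boundedness is proved from the primitive assumptions.
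\end{abstract}

\noindent\textbf{Keywords:} feasible GLS; latent factors; leave-one-out; smallest eigenvalue.

\section{Introduction}

This paper offers a new proof of the main result, Theorem 3.2, of Avarucci and Zaffaroni (2019), henceforth AZ. They consider $N$ time-series regressions with unit-specific slopes. Regressors and errors load on the same latent factors, so ordinary least squares (OLS) is inconsistent. Their generalized least squares (GLS) estimator weights each regression by the inverse of $\hat S$, the $T\times T$ cross-sectional average of the outer products of the OLS residuals. Although it is built from inconsistent estimates, this weight removes the bias, because it is nearly orthogonal to the factors. That insight, and the pseudo-true covariance matrix that expresses it, are due to AZ.

The original proof is long. It expands the inverse of $\hat S$ to second order, splits $\hat S$ into leading terms and thirteen cross products with their transposes, and expands the inverse Gram matrix of every unit. The resulting terms are bounded one at a time, many of them by enumerating cumulant diagrams. The central limit theorem then passes through a circulant approximation.

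The proof given here needs none of these expansions or approximations. It consists of two lemmas and five short propositions, all proved in full. It also gives a little more. First, we obtain the rate $O_p(T^{-1/2}+T/N)$ whenever $T/N\to0$. Second, the regressor innovations need summable cumulants up to order eight rather than fourteen. Third, AZ assume that $\hat S$ has maximal rank and, in their Appendix H, appeal to this to bound its inverse. Invertibility at each sample size does not give a bound that holds as the sample grows. We prove such a bound and drop the rank assumption. Two non-degeneracy conditions are stated here in the uniform form in which AZ use them. Section~\ref{discussion} shows that the theorem would otherwise be false.

Two lines of earlier work are relevant. The first concerns panels. Latent factors are handled by cross-sectional averages in Pesaran (2006) and by joint least squares in Bai (2009) and Moon and Weidner (2015). GLS with an unrestricted $T\times T$ weight goes back to Kiefer (1980), for fixed $T$. When the dimension grows, Bai and Liao (2017) stress that even an optimal rate for the weight, in norm, need not deliver the limit distribution of the estimator. We know of no proof of the AZ theorem other than their own.\footnote{A revised version, on a class of weighted estimators, was published as Avarucci and Zaffaroni (2023). We have not examined its proofs. All comparisons and statement numbers refer to the 2019 text.}

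The second line supplies our tools. Deleting one observation from an inverse is standard in random matrix theory (Bai and Silverstein, 2010), and the own-observation effect that it isolates is familiar from jackknife instrumental variables (Angrist, Imbens and Krueger, 1999). Our treatment of the instrument follows the pattern of Strang's lemma in numerical analysis (Ciarlet, 1978). Our eigenvalue bound uses the random rounding argument of Livshyts (2021), in the form of Livshyts, Tikhomirov and Vershynin (2021, Lemma 3.2), and a sequential version of the tensorization argument of Rudelson and Vershynin (2008).

Section~\ref{model} sets out the model and Section~\ref{est} states the theorem. Section~\ref{tech} explains the argument, Section~\ref{discussion} discusses the assumptions and Section~\ref{concl} concludes. Appendix~\ref{lemmas} states the two lemmas, and Appendix~\ref{main} derives the theorem from the five propositions. Lemmas and propositions are proved in Appendices~\ref{prooflemmas} and~\ref{proofprops}.

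As for notation, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{sp}$ is the spectral norm, and $\|\xi\|_{L^p}=(\E\|\xi\|^p)^{1/p}$. Inequalities between symmetric matrices refer to the positive semidefinite order, and $\|x\|_A=(x'Ax)^{1/2}$ for $A\ge0$. We write $A^+$ for the Moore--Penrose inverse, $\PP_A$ for the orthogonal projection on the columns of $A$, and $\MM_A=I-\PP_A$. The positive constants $c$ (small) and $\ka$ (large) may change from line to line, but do not depend on $N$, $T$ or any index. Limits are taken as $T\to\infty$ with $N=N(T)$, and w.p.a.1 stands for ``with probability approaching one''. A zero-mean array $\{\xi_\nu\}$, where $\nu$ consists of a unit, a date and possibly a label from a fixed finite set, has \emph{summable cumulants up to order $p$} if its $p$th moments are finite and
\begin{equation}\label{summable}
\sup_{\nu_1}\sum_{\nu_2,\dots,\nu_h}|\cum(\xi_{\nu_1},\dots,\xi_{\nu_h})|\le\ka,\qquad 2\le h\le p .
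\end{equation}

\section{Model: definitions and assumptions}\label{model}

For $j=1,\dots,N$, the $T\times1$ vector $y_j$ and the $T\times K$ matrix $X_j$ satisfy
\begin{equation}\label{eq:model}
y_j=D\alpha_j+X_j\beta_j+u_j,\qquad u_j=Fb_j+\eps_j,\qquad X_j=D\Delta_j+F\Gamma_j+V_j .
\end{equation}
The $T\times L$ matrix $D$ is observed and the $T\times M$ matrix $F$ is latent. The dimensions $K$, $L$ and $M$ are fixed. Put $Z=(D,F)$, $\Xi_j=\E\eps_j\eps_j'$ and $\Sigma_j=T^{-1}\E V_j'V_j$.

\begin{assumption}[idiosyncratic errors]\label{a:eps}
We have $\eps_j=\sum_{k=1}^Nr_{jk}a_k$, where $R=[r_{jk}]$ is a matrix of constants and $a_k$ has entries $a_{kt}=\sum_{s\ge0}\phi_{ks}\eta_{k,t-s}$. The $\eta_{kt}$ are i.i.d.\ with zero mean, positive variance and finite sixth moment. For all $j$ and $k$,
\[
\sum_l\big(|r_{jl}|+|r_{lk}|\big)+\sum_s|\phi_{ks}|\le\ka,\qquad
\sum_lr_{jl}^2\ge c,\qquad
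\min_{|z|=1}\Big|\sum_s\phi_{ks}z^s\Big|\ge c .
\]
\end{assumption}

\begin{remark}\label{r:eps}
The spectral densities of the $a_{kt}$ lie between two positive constants. Hence
\begin{equation}\label{Xi}
cI\le\E a_ka_k'\le\ka I,\qquad cI\le\Xi_j=\sum_kr_{jk}^2\,\E a_ka_k'\le\ka I .
\end{equation}
AZ display a lower bound on $\sum_l|r_{jl}|$, but then state \eqref{Xi} in their Remark 2.3 and rely on it. Given the other conditions, \eqref{Xi} is equivalent to our lower bound on $\sum_lr_{jl}^2$.
\end{remark}

\begin{remark}\label{r:cum}
With $\nu=(j,t)$ and $\mu=(k,s)$ we can write $\eps_\nu=\sum_\mu\omega_{\nu\mu}\eta_\mu$, where $[\omega_{\nu\mu}]$ has bounded absolute row and column sums. The cumulant of $\eps_{\nu_1},\dots,\eps_{\nu_h}$ is the $h$th cumulant of $\eta$ times $\sum_\mu\omega_{\nu_1\mu}\cdots\omega_{\nu_h\mu}$. So $\{\eps_{jt}\}$, and likewise $\{a_{kt}\}$, has summable cumulants up to order six.
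\end{remark}

\begin{assumption}[regressor innovations]\label{a:V}
The entries of $V_1,\dots,V_N$ have zero mean and summable cumulants up to order eight, and $\Sigma_j\ge cI$.
\end{assumption}

\begin{assumption}[factors]\label{a:Z}
$Z'Z/T$ converges in probability to a positive definite matrix of constants.
\end{assumption}

Let $\hat\Sigma=F'\MM_DF/T$, with probability limit $\Sigma$. Set $\Psi_j=\Gamma_j'\hat\Sigma\Gamma_j+\Sigma_j$ and
\[
\tau_j=(\Gamma_j'\Sigma\Gamma_j+\Sigma_j)^{-1}\Gamma_j'\Sigma b_j,\qquad
\breve\tau_j=\Psi_j^{-1}\Gamma_j'\hat\Sigma b_j,\qquad
g_j=b_j-\Gamma_j\breve\tau_j .
\]
Here $\tau_j$ is the asymptotic bias of OLS, and $g_j$ is the loading left in the OLS residual.

\begin{assumption}[loadings]\label{a:load}
The loadings are non-random, $\|b_j\|+\|\Gamma_j\|\le\ka$, and $A_N=N^{-1}\sum_jg_jg_j'$ is positive definite with $\|A_N^{-1}\|=O_p(1)$.
\end{assumption}

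\begin{remark}
The matrix $A_N$ is that of AZ's Assumption 2.5. The bound on its inverse is condition (d) of their Lemma A.1, which their proof applies to it.
\end{remark}

\begin{assumption}[independence]\label{a:ind}
$Z$, $\{V_j\}$ and $\{\eta_{kt}\}$ are mutually independent.
\end{assumption}

\begin{remark}
This is AZ's Assumption 2.6, with $D$ treated like $F$, as it is in their proofs, which condition on $Z$. Stating it for $\eta$ rather than $\eps$ does not alter the law of the data. Their rank condition, Assumption 2.4, is not needed.
\end{remark}

\section{Estimator: definition and asymptotics}\label{est}

The OLS residuals $\hat u_j=\MM_{(D,X_j)}y_j$ lie in $\HH=\{x\in\mathbb R^T:D'x=0\}$. For a given unit $i$, the feasible GLS estimator is
\begin{equation}\label{gls}
\bgls=(X_i'\hat S^+X_i)^{-1}X_i'\hat S^+y_i,\qquad \hat S=\frac1N\sum_{j=1}^N\hat u_j\hat u_j' .
\end{equation}
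AZ write the same estimator in an orthonormal basis $D_\perp$ of $\HH$: when $\hat S$ has range $\HH$, we have $\hat S^+=D_\perp(D_\perp'\hat SD_\perp)^{-1}D_\perp'$. As in their paper, define
\begin{equation}\label{CN}
C_N=\frac1N\sum_{j=1}^N(\Xi_j+\Theta_j),\qquad\Theta_j=\E\big[V_j\tau_j\tau_j'V_j'\big].
\end{equation}

\begin{theorem}[AZ, Theorem 3.2, with a rate added]\label{thm}
Let Assumptions \ref{a:eps}--\ref{a:ind} hold.

\noindent(i) If $1/T+T/N\to0$, then w.p.a.1 $\hat S$ has range $\HH$ and $\bgls$ is well defined, and
\[
\bgls-\beta_i=O_p\big(T^{-1/2}+T/N\big)=o_p(1).
\]
(ii) If $1/T+T^3/N^2\to0$, then
\begin{equation}\label{clt}
\big(V_i'C_N^{-1}\Xi_iC_N^{-1}V_i\big)^{-1/2}\big(V_i'C_N^{-1}V_i\big)\big(\bgls-\beta_i\big)\xrightarrow{d}\mathcal N(0,I_K).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{main}.

\section{Technical contributions}\label{tech}

Define the estimated instrument and its target by
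\begin{equation}\label{Q}
\hat Q=\hat S^+X_i,\qquad Q=C_N^{-1}V_i,\qquad\text{so that}\qquad\bgls-\beta_i=(\hat Q'X_i)^{-1}\hat Q'u_i .
\end{equation}
The difficulty is to show that $(\hat Q-Q)'\eps_i=o_p(\sqrt T)$. Since $\|\eps_i\|$ has order $\sqrt T$, the Cauchy--Schwarz inequality would require $\|\hat Q-Q\|=o_p(1)$, which is not available. This is why AZ examine the bilinear form term by term. If $\hat Q$ were independent of $\eps_i$, however, the much weaker statement $\|\hat Q-Q\|=o_p(\sqrt T)$ would suffice.

Independence can be restored at a small cost. The error $\eps_i$ is an absolutely summable combination of the independent series $a_k$, so these can be treated one at a time. The columns of $R$ are absolutely summable too, so deleting $a_k$ from the whole panel moves $\hat S$ by only $O_p(T/N)$. If the inverse is bounded, the deletion moves $\hat Q'a_k$ by
\[
\sqrt T\times O_p(T/N)\times\sqrt T=O_p(T^2/N).
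\]
This is $o_p(T)$ when $T/N\to0$, and $o_p(\sqrt T)$ when $T^3/N^2\to0$. These are the two conditions of Theorem~\ref{thm}.

It remains to bound the inverse and to prove that the instrument is consistent. Both follow from the inequality
\[
x'\hat Sx\ge c\,\big(\|x\|^2+\|F'x\|^2\big),\qquad x\in\HH .
\]
It implies that an approximate solution of $\hat SQ=\MM_DX_i$ is close to the exact solution $\hat Q$, and that their products with $F'$ are close as well. We try $\MM_ZQ$, which is orthogonal to the factors. Checking that it is an approximate solution involves $\hat S$ and not its inverse, and amounts to a law of large numbers.

\section{Discussion of the assumptions}\label{discussion}

The bounds $\sum_lr_{jl}^2\ge c$ and $\|A_N^{-1}\|=O_p(1)$ cannot be weakened to the literal wording of AZ's Assumptions 2.1 and 2.5. The two examples below play no part in the proof.

In both, $K=L=M=1$, $T\ge4$ is even, $D$ is a column of ones and $F$ has entries $(-1)^t$. All entries of the $V_j$ and $a_k$ are independent standard normal. For $j\ge2$ we take $\Gamma_j=0$, $\eps_j=a_j$ and a common value of $b_j$. For fixed $T$ and $N\to\infty$, it follows that
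\[
\hat S\xrightarrow{p}\bar S=\E\hat u_2\hat u_2'\ge\E\MM_{(D,V_2)}=\frac{T-2}{T-1}\,\MM_D,
\]
with equality when $b_2=0$.

\subsection{Vanishing idiosyncratic variance}
Let $\Gamma_1=0$, $b_j=1$ for all $j$, and $r_{1k}=1/N$ for all $k$. Every row of $R$ has absolute sum one, and $A_N=1$. But $\Xi_1=I/N$ and $C_N$ is a multiple of $I$, so for $i=1$ the left side of \eqref{clt} is $\sqrt N\|V_1\|(\hat\beta_1^{GLS}-\beta_1)$. For fixed $T$ the estimation error tends in probability to $V_1'\bar S^+F/V_1'\bar S^+V_1$, which is almost surely non-zero. So the statistic diverges if $N$ grows fast enough with $T$.

\subsection{Vanishing loadings}
Let $R=I$, $b_1=\Gamma_1=1$ and $b_j=0$ for $j\ge2$. Then $A_N=1/(4N)$ is positive for every $N$. But $\bar S$ is a multiple of $\MM_D$, so for fixed $T$ GLS tends to OLS. If $N$ grows fast enough with $T$, then $\hat\beta_1^{GLS}-\beta_1\xrightarrow{p}\tau_1=1/2$.

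\section{Concluding remarks}\label{concl}

The limit theory of the AZ estimator rests on three facts. The residual covariance matrix dominates a multiple of $I+FF'$ on $\HH$. The instrument that it produces is consistent. And no single innovation series moves that matrix by more than $O_p(T/N)$. The last fact alone accounts for the condition $T^3/N^2\to0$.

\appendix
\numberwithin{equation}{section}
\bigskip
\begin{center}{\Large\textbf{Appendices}}\end{center}

No result of AZ is used below. Beyond elementary probability and linear algebra, we rely on the Leonov--Shiryaev formula, the Paley--Zygmund inequality and the Berry--Esseen inequality. Each is stated where it is applied.

\section{Central lemmas}\label{lemmas}

\begin{lemma}[moments]\label{l:mom}
Let $\xi_j,\chi_j$, $j\le N$, be $T\times1$ vectors whose entries jointly have summable cumulants up to order $p\in\{6,8\}$. Put $\Lambda_\xi=N^{-1}\sum_j(\xi_j\xi_j'-\E\xi_j\xi_j')$. For non-random conformable $x_j$ and $B$:
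\begin{enumerate}
\item[(i)] $\|\sum_jx_j'\xi_j\|_{L^p}^2\le\ka\sum_j\|x_j\|^2$. Hence $\|\E\xi_j\chi_j'\|_{sp}\le\ka$ and $\|B\xi_j\|_{L^p}\le\ka\|B\|$.
\item[(ii)] $\E\|\Lambda_\xi\|^2\le\ka T^2/N$.
\item[(iii)] $\E\|\Lambda_\xi B\chi_i\|^2\le\ka\|B\|_{sp}^2\,(T^2/N+T^3/N^2)$.
\item[(iv)] If $p=8$, then $\|\xi_j'\chi_j-\E\xi_j'\chi_j\|_{L^4}\le\ka\sqrt T$.
\end{enumerate}
\end{lemma}

\begin{lemma}[smallest eigenvalue]\label{l:eig}
Let Assumption~\ref{a:eps} hold and $T/N\to0$. Let $m_1,\dots,m_N$ be $T\times 1$ vectors, jointly independent of $\{\eta_{kt}\}$, with $\E\|m_j\|^2\le\ka T$. Then w.p.a.1
\[
W=\frac1N\sum_{j=1}^N(\eps_j+m_j)(\eps_j+m_j)'\ge cI .
\]
\end{lemma}

\section{Proof of the main theorem}\label{main}

\subsection{Preliminaries}

Throughout, $T/N\to0$, which also holds in part (ii) of the theorem.

We may treat $Z$ as non-random. Indeed, for each $\delta>0$ there are sets of values of $Z$, of probability at least $1-\delta$ for large $T$, on which $\|A_N^{-1}\|$ is bounded and $Z'Z/T$ converges uniformly. Conditioning on $Z$ leaves the law of the innovations unchanged. Each assertion of the theorem concerns the limit of certain probabilities (for the $O_p$ statement, those of exceeding any divergent multiple of the rate). If the conditional probabilities have that limit along every sequence drawn from these sets, they have it uniformly on them, and $\delta$ is arbitrary.

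We may also replace $F$ by $\MM_DF$, absorbing the difference into $\alpha_j$ and $\Delta_j$. From now on, therefore,
\[
D'F=0,\qquad F'F/T=\hat\Sigma\to\Sigma,\qquad\|A_N^{-1}\|\le\ka .
\]
Since the loadings are bounded and $\Sigma_j\ge cI$, the vectors $\tau_j,\breve\tau_j,g_j$ are bounded and $\max_j\|\breve\tau_j-\tau_j\|\to0$. Define
\begin{gather*}
\tilde X_j=\MM_DX_j=F\Gamma_j+\MM_DV_j,\qquad e_j=\eps_j-V_j\breve\tau_j,\qquad w_j=Fg_j+e_j,\\
\rho_j=\PP_{\tilde X_j}w_j,\qquad W=\frac1N\sum_jw_jw_j',\qquad\|x\|_*^2=\|x\|^2+\|F'x\|^2 .
\end{gather*}
The vector $w_j=u_j-(F\Gamma_j+V_j)\breve\tau_j$ is the residual at the pseudo-true slope. It differs from $y_j$ by a vector in the span of $(D,X_j)$, so $\hat u_j=\MM_Dw_j-\rho_j$ and
\begin{equation}\label{resid}
x'\hat u_j=x'w_j-x'\rho_j,\qquad x\in\HH .
\end{equation}

By Remark~\ref{r:cum}, independence and multilinearity, the entries of the $e_j$ and $V_j$ jointly have summable cumulants up to order six. Lemma~\ref{l:mom}(i) shows that $a_j,\eps_j,u_j,w_j,V_j,\tilde X_j$ all have $L^6$ norm at most $\ka\sqrt T$. Together with \eqref{Xi} it also gives
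\begin{equation}\label{Cbounds}
cI\le C_N\le\ka I,\qquad\|\breve C-C_N\|_{sp}\le\ka\max_j\|\breve\tau_j-\tau_j\|\to0,
\end{equation}
where $\breve C=N^{-1}\sum_j\E e_je_j'$.

\subsection{Proof of Theorem~\ref{thm}}

Recall \eqref{Q}, and put $\Pi=Q'V_i$ and $\Omega=Q'\Xi_iQ$. By Lemma~\ref{l:mom}(iv), $V_i'V_i=T\Sigma_i+O_p(\sqrt T)$. So, by \eqref{Xi} and \eqref{Cbounds}, the eigenvalues of $\Pi/T$ and $\Omega/T$ lie in $[c,\ka]$ w.p.a.1.

By Proposition~\ref{p:lower} below, $\hat S$ has range $\HH$ w.p.a.1. Since $\hat Q'D=0$, Propositions~\ref{p:instr} and~\ref{p:loo} give
\begin{align*}
\hat Q'X_i&=\hat Q'F\Gamma_i+\hat Q'V_i=\Pi+o_p(T),\\
\hat Q'u_i&=\hat Q'Fb_i+\hat Q'\eps_i=Q'\eps_i+o_p(\sqrt T)+O_p(T^2/N).
\end{align*}
By Proposition~\ref{p:clt}, $Q'\eps_i=O_p(\sqrt T)$, and part (i) follows. If $T^3/N^2\to0$, then $T^2/N=o(\sqrt T)$, and the left side of \eqref{clt} is
\[
\Omega^{-1/2}\Pi(\hat Q'X_i)^{-1}\hat Q'u_i=\Omega^{-1/2}Q'\eps_i+o_p(1).
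\]
Proposition~\ref{p:clt} now gives part (ii).\qed

\begin{prop}[OLS residuals]\label{p:resid}
There is a random variable $\pi=o_p(1)$, $\pi\ge0$, such that $N^{-1}\sum_j(x'\rho_j)^2\le\pi^2\|x\|_*^2$ for all $x\in\HH$.
\end{prop}

\begin{prop}[lower bound]\label{p:lower}
There is $c_0>0$ such that, w.p.a.1, $x'\hat Sx\ge c_0\|x\|_*^2$ for all $x\in\HH$.
\end{prop}

\begin{prop}[instrument]\label{p:instr}
$\|\hat Q-Q\|+\|F'\hat Q\|=o_p(\sqrt T)$.
\end{prop}

\begin{prop}[own-observation effect]\label{p:loo}
$(\hat Q-Q)'\eps_i=o_p(\sqrt T)+O_p(T^2/N)$.
\end{prop}

\begin{prop}[normality]\label{p:clt}
$\Omega^{-1/2}Q'\eps_i\xrightarrow{d}\mathcal N(0,I_K)$.
\end{prop}

\section{Proof of the lemmas in Appendix~\ref{lemmas}}\label{prooflemmas}

\begin{proof}[Proof of Lemma~\ref{l:mom}]
For (i), stack the $x_j$ into a vector $x$. By \eqref{summable} and the inequality $|x_{\nu_1}\cdots x_{\nu_h}|\le h^{-1}\sum_l|x_{\nu_l}|^h$, the $h$th cumulant of $\sum_\nu x_\nu\xi_\nu$ has modulus at most $\ka\sum_\nu|x_\nu|^h\le\ka\|x\|^h$, for $2\le h\le p$. The $p$th moment is a sum of products of cumulants whose orders add up to $p$, so it is at most $\ka\|x\|^p$. The two consequences follow from the Cauchy--Schwarz inequality and from Minkowski's inequality applied to the squared entries of $B\xi_j$.

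The other parts rest on one estimate. For $2\le m\le p/2$ and each $j_1$,
\begin{equation}\label{pairs}
\sum_{j_2,\dots,j_m}\ \sum_{t_1,s_1,\dots,t_m,s_m}\big|\cum(\xi_{j_1t_1}\xi_{j_1s_1},\dots,\xi_{j_mt_m}\xi_{j_ms_m})\big|\le\ka T^m,
\end{equation}
where any $\xi$ may be replaced by $\chi$. If the sum is restricted to $s_l=t_l$ for all $l$, the bound improves to $\ka T$.

By the formula of Leonov and Shiryaev (1959), the cumulant in \eqref{pairs} is the sum, over the connected partitions of the $2m$ variables, of the product of the cumulants of the blocks. A partition is connected if no proper non-empty union of its blocks is a union of some of the $m$ pairs. Singletons contribute zero, so there are at most $m$ blocks. By connectedness we can order them so that the first meets the first pair, and each later one meets a pair already met. Sum over the blocks in reverse order, each time over the indices, other than $j_1$, that occur in no earlier block. Each block contains a variable whose unit is then held fixed. Summing over the date of that variable costs at most $T$, and summing over the rest of the block costs $\ka$, by \eqref{summable}. This proves \eqref{pairs}. If $s_l=t_l$, that date is also held fixed in every block but the first, which gives $\ka T$.

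Part (ii) is the case $m=2$, summed over $j_1$ and divided by $N^2$. For (iv), the restricted bound shows that the second and fourth cumulants of $\xi_j'\chi_j$ are $O(T)$, so its fourth central moment is $O(T^2)$.

For (iii), write $\Lambda=\Lambda_\xi$ and expand
\[
\|\Lambda B\chi_i\|^2=\sum_{t,s,s',r,r'}B_{sr}B_{s'r'}\,\Lambda_{ts}\Lambda_{ts'}\,\chi_{ir}\chi_{ir'} .
\]
For centred $U_1,U_2$ we have $\E[U_1U_2U_3]=\E[U_1U_2]\,\E U_3+\cum(U_1,U_2,U_3)$. Since $|B_{sr}|\le\|B\|_{sp}$,
\[
\E\|\Lambda B\chi_i\|^2\le\tr\big(\E[\Lambda^2]\,B\,\E[\chi_i\chi_i']\,B'\big)
+\|B\|_{sp}^2\sum_{t,s,s',r,r'}|\cum(\chi_{ir}\chi_{ir'},\Lambda_{ts},\Lambda_{ts'})| .
\]
The trace is at most $\ka\|B\|_{sp}^2T^2/N$, by (i) and (ii). The last sum is at most $\ka T^3/N^2$, by \eqref{pairs} with $m=3$ and $j_1=i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:eig}]
\emph{One direction.} We first find $c_1>0$ such that, for every non-random unit vector $x$,
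\begin{equation}\label{smallball}
\prob(x'Wx\le c_1)\le e^{-c_1N}.
\end{equation}
Condition on the $m_j$. Then $Nx'Wx=\|Rz+\mu\|^2$, where $\mu=(x'm_j)_j$ is fixed and the $z_k=x'a_k$ are independent and centred, with $\E z_k^2\ge c$ and $\E z_k^4\le\ka$.

Assumption~\ref{a:eps} gives $\|R\|^2\ge cN$ and $\|R\|_{sp}^2\le\ka$. So the squared distances of the $N$ columns of $R$ from any subspace of dimension $l$ add up to at least $cN-\ka l$. If $l\le cN/(2\ka)$, one of them is at least $c/2$. We can therefore select $n\ge cN/(2\ka)$ columns in turn, each at distance at least $\sqrt{c/2}$ from the span of its predecessors. Number them $1,\dots,n$, and let $o_1,\dots,o_n$ be their Gram--Schmidt orthonormalization. Then $\|Rz+\mu\|^2\ge\sum_{l\le n}U_l^2$, where
\[
U_l=o_l'(Rz+\mu)=d_lz_l+(\text{a function of }z_{l+1},\dots,z_N),\qquad d_l\ge\sqrt{c/2}.
\]
For any constant $b$, the variable $U=d_lz_l+b$ satisfies $\E U^2\ge c$ and $\E U^4\le\ka(\E U^2)^2$. The Paley--Zygmund inequality, $\prob(U^2\ge\frac12\E U^2)\ge(\E U^2)^2/(4\E U^4)$, then gives $\E e^{-U^2}\le e^{-c}$, uniformly in $b$. Integrating out $z_1,\dots,z_n$ in that order, we obtain $\E e^{-Nx'Wx}\le e^{-cn}\le e^{-2c_1N}$ for some $c_1>0$. Markov's inequality yields \eqref{smallball}.

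\emph{All directions.} Let $\delta=T/N\le1/2$, and let $\mathcal G$ be the set of points of the lattice $\delta T^{-1/2}\mathbb Z^T$ with norm in $[1/2,3/2]$. The lattice cubes centred at these points lie in the ball of radius two, whose volume is at most $(\ka/\sqrt T)^T$. So $\mathcal G$ has at most $(\ka/\delta)^T=\exp\{N\delta\log(\ka/\delta)\}=e^{o(N)}$ elements. By \eqref{smallball} and the union bound, w.p.a.1 $x'Wx\ge c_1/4$ for all $x\in\mathcal G$.

Fix such a realization of $W$, and any unit vector $y$. Round the coordinates of $y$ independently, up or down, to a random lattice point $x$ with mean $y$. Each coordinate moves by at most $\delta/\sqrt T$, so $x\in\mathcal G$. Averaging over the rounding alone gives
\[
c_1/4\le y'Wy+\delta^2\tr(W)/T .
\]
The last term does not depend on $y$, and it is $o_p(1)$ because $\E\tr W\le\ka T$.
\end{proof}

\section{Proof of the propositions in Appendix~\ref{main}}\label{proofprops}

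\begin{proof}[Proof of Proposition~\ref{p:resid}]
Let $G_j=\tilde X_j'\tilde X_j-T\Psi_j$. Since $T\Psi_j\breve\tau_j=\Gamma_j'F'Fb_j$,
\begin{align*}
G_j&=\Gamma_j'F'V_j+V_j'F\Gamma_j+(V_j'V_j-T\Sigma_j)-V_j'\PP_DV_j,\\
\tilde X_j'w_j&=V_j'Fb_j+\tilde X_j'\eps_j-G_j\breve\tau_j .
\end{align*}
By Lemma~\ref{l:mom}(i) and (iv), every term on the right has $L^4$ norm at most $\ka\sqrt T$. (For $\tilde X_j'\eps_j$, condition on $V_j$.) So $\zeta_j=T^{-1/2}(\|G_j\|+\|\tilde X_j'w_j\|)$ satisfies $\|\zeta_j\|_{L^4}\le\ka$.

Choose $c_2>0$ with $\Psi_j\ge2c_2I$ for all $j$. If $\zeta_j\le c_2\sqrt T$, then $\tilde X_j'\tilde X_j\ge c_2TI$, and therefore
\begin{equation}\label{good}
\rho_j=\tilde X_j\delta_j\ \text{ with }\ \|\delta_j\|\le\ka\zeta_j/\sqrt T,\qquad\|\rho_j\|\le\ka\zeta_j .
\end{equation}
Otherwise $\|\rho_j\|\le\|w_j\|\le\zeta_j\|w_j\|/(c_2\sqrt T)$. In both cases $\|\rho_j\|\le\ka\zeta_j(1+\|w_j\|/\sqrt T)$.

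Call unit $j$ irregular if $\zeta_j>T^{1/4}$, an event of probability at most $\ka/T$. H\"older's inequality with exponents $2,3,6$ gives
\[
\E\big[\|\rho_j\|^2\,\mathbf 1\{j\text{ irregular}\}\big]\le\ka T^{-1/6}.
\]
So the irregular units contribute at most $o_p(1)\|x\|^2$ to $N^{-1}\sum_j(x'\rho_j)^2$, simultaneously for all $x$. For large $T$, \eqref{good} applies to all other units. For $x\in\HH$ they contribute at most
\[
\ka T^{-1/2}\Big(\|F'x\|^2+\Big\|\frac1N\sum_jV_jV_j'\Big\|_{sp}\|x\|^2\Big).
\]
By Lemma~\ref{l:mom}(i) and (ii), applied to each column of $V_j$, the spectral norm is $O_p(1+T/\sqrt N)=o_p(\sqrt T)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Lemma~\ref{l:eig}, with $m_j=Fg_j-V_j\breve\tau_j$, shows that w.p.a.1 $\|x\|\le\ka\|x\|_W$ for all $x$. Put
\begin{equation}\label{J}
J=\frac1N\sum_jg_je_j',\qquad\text{so that}\qquad\E\|J\|^2\le\ka T/N\to0
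\end{equation}
by Lemma~\ref{l:mom}(i). From $A_NF'x=N^{-1}\sum_jg_j(w_j'x)-Jx$ we get $\|F'x\|\le\ka(\|x\|_W+\|J\|\|x\|)$. Thus w.p.a.1 $\|x\|_W\ge c\|x\|_*$ for all $x$. For $x\in\HH$, \eqref{resid} and Proposition~\ref{p:resid} give $\|x\|_{\hat S}\ge\|x\|_W-\pi\|x\|_*\ge(c-\pi)\|x\|_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:instr}]
Let $\hat q,q,v,\gamma$ be corresponding columns of $\hat Q,Q,V_i,\Gamma_i$, and put $h=\MM_Zq\in\HH$. Then $F'h=0$ and, by Lemma~\ref{l:mom}(i),
\[
\|h\|_*=\|h\|=O_p(\sqrt T),\qquad\|h-q\|=\|\PP_ZC_N^{-1}v\|=O_p(1).
\]
It therefore suffices to show that $x=h-\hat q\in\HH$ satisfies $\|x\|_*=o_p(\sqrt T)$.

Since $w_j'h=e_j'h$ and $C_Nq=v$,
\[
Wh=FJh+v+d,\qquad d=\Lambda_eh+(\breve C-C_N)h+C_N(h-q).
\]
Lemma~\ref{l:mom}(iii) with $B=\MM_ZC_N^{-1}$, together with \eqref{Cbounds}, gives $\|d\|=o_p(\sqrt T)$. In particular $\|h\|_W^2=h'(v+d)=O_p(T)$. By \eqref{J}, also $\|Jh-\gamma\|=o_p(\sqrt T)$.

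On the event of Proposition~\ref{p:lower} we have $\hat S\hat q=F\gamma+\MM_Dv$. Hence
\begin{equation}\label{energy}
\|x\|_{\hat S}^2=x'\hat Sh-x'(F\gamma+v)=x'(\hat S-W)h+x'F(Jh-\gamma)+x'd .
\end{equation}
By \eqref{resid}, the Cauchy--Schwarz inequality and Proposition~\ref{p:resid},
\[
|x'(\hat S-W)h|=\Big|\frac1N\sum_j\big[(x'\hat u_j)(\rho_j'h)+(x'\rho_j)(w_j'h)\big]\Big|
\le\pi\big(\|x\|_{\hat S}\|h\|_*+\|x\|_*\|h\|_W\big).
\]
As $\|x\|_*\le\ka\|x\|_{\hat S}$, the right side of \eqref{energy} is at most $o_p(\sqrt T)\|x\|_{\hat S}$. So $\|x\|_{\hat S}$, and with it $\|x\|_*$, is $o_p(\sqrt T)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:loo}]
We truncate the inverse so that we can take expectations. Let $f(\lambda)=1/\max(\lambda,c_0)$, and apply $f$ to symmetric matrices through their eigenvalues. If $A$ and $B$ have orthonormal eigenvectors $x_r$ and $y_s$, with eigenvalues $\lambda_r$ and $\mu_s$, then
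\begin{equation}\label{lip}
\|f(A)-f(B)\|^2=\sum_{r,s}\big(f(\lambda_r)-f(\mu_s)\big)^2(x_r'y_s)^2\le c_0^{-4}\|A-B\|^2,
\end{equation}
because $f$ is $c_0^{-2}$-Lipschitz. (This inequality is classical; see Kittaneh, 1985.)

Put $Y=f(\hat S)\tilde X_i-Q$. By Proposition~\ref{p:lower}, $Y=\hat Q-Q$ w.p.a.1, so $\|Y\|=o_p(\sqrt T)$ by Proposition~\ref{p:instr}. Since $f$ is bounded, $\|Y\|_{L^2}\le\ka\sqrt T$. Uniform integrability then gives $\E\|Y\|=o(\sqrt T)$.

Fix $k$. Let $\hat u_j^{(k)}$, $\hat S^{(k)}$ and $Y^{(k)}$ be computed with $a_k$ replaced by zero in every $\eps_j$. They are independent of $a_k$. Since $\hat u_j-\hat u_j^{(k)}=r_{jk}\MM_{(D,X_j)}a_k$ and $\|\hat u_j\|\le\|u_j\|$, inequality \eqref{lip} gives
\[
\|Y-Y^{(k)}\|\le\ka\|\tilde X_i\|\,\|\hat S-\hat S^{(k)}\|
\le\frac\ka N\,\|\tilde X_i\|\,\|a_k\|\sum_j|r_{jk}|\big(\|u_j\|+\|a_k\|\big).
\]
Each norm on the right is at most $\ka\sqrt T$ in $L^4$, and $\sum_j|r_{jk}|\le\ka$. By H\"older's inequality,
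\[
\E\big[(1+\|a_k\|)\,\|Y-Y^{(k)}\|\big]\le\ka T^2/N .
\]
Independence and \eqref{Xi} give $\E\|a_k'Y^{(k)}\|\le\ka\E\|Y^{(k)}\|$. Therefore, uniformly in $k$,
\[
\E\|Y'a_k\|\le\ka\E\|Y^{(k)}\|+\E\big[\|a_k\|\,\|Y-Y^{(k)}\|\big]\le\ka\E\|Y\|+\ka T^2/N .
\]
Finally, $\eps_i=\sum_kr_{ik}a_k$ with $\sum_k|r_{ik}|\le\ka$, so $\E\|Y'\eps_i\|\le o(\sqrt T)+\ka T^2/N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:clt}]
By Lemma~\ref{l:mom}(i), the rows of $Q=C_N^{-1}V_i$ have bounded fourth moments, so the largest of their norms is $O_p(T^{1/4})$. Recall that $\Omega\ge cTI$ w.p.a.1. For a unit vector $\theta\in\mathbb R^K$, the vector $x=Q\Omega^{-1/2}\theta$ thus has $\max_t|x_t|=O_p(T^{-1/4})$. With $\phi_{ks}=0$ for $s<0$,
\[
x'\eps_i=\sum_{k,s}\omega_{ks}\eta_{ks},\qquad\omega_{ks}=r_{ik}\sum_tx_t\phi_{k,t-s},\qquad|\omega_{ks}|\le\ka\max_t|x_t| .
\]
Given $V_i$, this is a sum of independent centred terms with total variance $x'\Xi_ix=1$. For such sums, the Berry--Esseen inequality bounds the Kolmogorov distance from $\mathcal N(0,1)$ by an absolute constant times the sum of the third absolute moments. It extends to series by passing to the limit in the partial sums. Here the bound is at most $\ka\sum_{k,s}|\omega_{ks}|^3\le\ka\sup_{k,s}|\omega_{ks}|=o_p(1)$. Bounded convergence removes the conditioning, and the Cram\'er--Wold device completes the proof.
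\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\small
\item Angrist, J.~D., Imbens, G.~W. and Krueger, A.~B. (1999). Jackknife instrumental variables estimation. \emph{Journal of Applied Econometrics} 14, 57--67.
\item Avarucci, M. and Zaffaroni, P. (2019). Robust nearly-efficient estimation of large panels with factor structures. arXiv:1902.11181.
\item Avarucci, M. and Zaffaroni, P. (2023). Robust estimation of large panels with factor structures. \emph{Journal of the American Statistical Association} 118, 2394--2405.
\item Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.
\item Bai, J. and Liao, Y. (2017). Inferences in panel data with interactive effects using large covariance matrices. \emph{Journal of Econometrics} 200, 59--78.
\item Bai, Z.~D. and Silverstein, J.~W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
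\item Ciarlet, P.~G. (1978). \emph{The Finite Element Method for Elliptic Problems}. North-Holland.
\item Kiefer, N.~M. (1980). Estimation of fixed effect models for time series of cross-sections with arbitrary intertemporal covariance. \emph{Journal of Econometrics} 14, 195--202.
\item Kittaneh, F. (1985). On Lipschitz functions of normal operators. \emph{Proceedings of the American Mathematical Society} 94, 416--418.
\item Leonov, V.~P. and Shiryaev, A.~N. (1959). On a method of calculation of semi-invariants. \emph{Theory of Probability and its Applications} 4, 319--329.
\item Livshyts, G.~V. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d.\ random matrices via random rounding. \emph{Journal d'Analyse Math\'ematique} 145, 257--306.
\item Livshyts, G.~V., Tikhomirov, K. and Vershynin, R. (2021). The smallest singular value of inhomogeneous square random matrices. \emph{Annals of Probability} 49, 1286--1309.
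\item Moon, H.~R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83, 1543--1579.
\item Pesaran, M.~H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica} 74, 967--1012.
\item Rudelson, M. and Vershynin, R. (2008). The Littlewood--Offord problem and invertibility of random matrices. \emph{Advances in Mathematics} 218, 600--633.
\end{list}

\end{document}
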